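# Optimal rates in nuclear norm for the noise covariance in function-on-function regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Crambes, Hilgert and Manrique proved that the residual covariance in functional linear regression is asymptotically unbiased in nuclear norm, under four assumptions. We remove all four and determine the minimax risk in that norm, for bounded regression operators and arbitrary eigenvalue sequences of the covariate and the noise. The upper and lower bounds agree up to constant factors and a constant rescaling of the sample size. The residual covariance is rate optimal for Hilbert–Schmidt regression operators, but may lose a power of the sample size for bounded ones. Shrinking its spectrum restores optimality. A central limit theorem in nuclear norm is also obtained.

*Keywords:* functional linear regression, noise covariance operator, nuclear norm, minimax risk

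## 1. Introduction

Let $H=\mathbb L^2([0,1])$, and suppose that $n\ge2$ independent copies $(X_i,Y_i)$ are observed from the model
$$Y=SX+\varepsilon. \tag{1}$$
The variables $X$ and $\varepsilon$ are independent, centered and square integrable in $H$. The unknown operator $S$ is only assumed bounded. This allows for the identity, or for an integrable kernel such as $|t-s|^{-3/4}$, neither of which is Hilbert–Schmidt. Our aim is to find how accurately one can estimate the covariance operator $\Gamma_\varepsilon$ of the noise. The loss is the nuclear norm, which also controls the error on $\sigma_\varepsilon^2=\operatorname{tr}\Gamma_\varepsilon$.

The closest earlier work is that of Crambes, Hilgert and Manrique [1], who use the residuals of the principal component estimator of Crambes and Mas [2]. Their main result, Theorem 3.2 of [1], says that the bias tends to zero in nuclear norm when the number $k_n$ of components satisfies $k_n\to\infty$ and $k_n/n\to0$. It requires a nuclear $S$, a fourth moment for $X$, and simple population and empirical eigenvalues. It does not bound the estimation error.

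In finite dimension, Tan, Romon and Bellec [3] estimate the noise covariance at rate $n^{-1/2}$ in Frobenius norm, for a Gaussian design with known covariance and dimension $O(n)$. In the absence of a regression term, Ma and Wu [4] find minimax rates for covariance matrices under all unitarily invariant norms, and Mas [5] proves a central limit theorem in nuclear norm for empirical covariance operators. We know of no earlier minimax result for $\Gamma_\varepsilon$ in nuclear norm in model (1).

We show that the minimax risk has two parts. One would be present even if the errors were observed. The other is the cost of not knowing $S$, and it persists when the law of $X$ is known. For eigenvalues $j^{-\alpha}$ of the covariate and $j^{-\beta}$ of the noise, the resulting exponent is
$$\min\{1/2,\ \beta-1,\ \alpha(1-1/\beta)\}.$$

Section 2 sets the notation and describes the residuals. The results are stated in Section 3 and applied to examples in Section 4. All proofs are in Section 5.

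## 2. Estimation of $S$ and residuals

### 2.1. Preliminaries

We write $f\otimes g=\langle g,\cdot\rangle f$. An operator $A$ has adjoint $A'$ and singular values $s_1(A)\ge s_2(A)\ge\cdots$. Its nuclear, Hilbert–Schmidt and operator norms are $\|A\|_{\mathcal N}$, $\|A\|_2$ and $\|A\|_\infty$. We use the classical inequalities [6, Chapter II]
$$s_{i+j-1}(A+B)\le s_i(A)+s_j(B),\qquad \|AB\|_{\mathcal N}\le\sum_j s_j(A)s_j(B). \tag{2}$$
The letter $c$ denotes a positive universal constant, which may change from line to line.

### 2.2. Spectral quantities

The covariance operators of $X$ and $\varepsilon$ are written
$$\Gamma=\sum_j\lambda_j\,v_j\otimes v_j,\qquad \Gamma_\varepsilon=\sum_j\mu_j\,e_j\otimes e_j,$$
with orthonormal eigenfunctions and non-increasing eigenvalues. Ties and zeros are allowed. Let $\Pi_k=\sum_{j\le k}v_j\otimes v_j$. For $x>0$ and a given $L>0$, set
$$r(x)=\sum_{j>x}\lambda_j,\qquad \Psi(x)=\sum_j\mu_j\min\Big\{1,\sqrt{\frac jx}\Big\},\qquad \Omega(x)=\sum_j\min\Big\{\mu_j,\ L\sqrt{\frac{\mu_j\,r(x)}x}\Big\}.$$
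These functions decrease to zero as $x\to\infty$, and are non-decreasing in each eigenvalue. Moreover $\Psi(n)\ge\sigma_\varepsilon^2/\sqrt n$ and $\Psi(n/2)\le\sqrt2\,\Psi(n)$.

Some statements use the following condition, which Gaussian noise satisfies with $\kappa=3$.

**(K)** For some $\kappa\ge3$ and all $j$, $\mathbb E\langle\varepsilon,e_j\rangle^4\le\kappa\mu_j^2$.

### 2.3. Construction of the residuals

Define $\mathbf X:H\to\mathbb R^n$ by $\mathbf Xh=(\langle X_i,h\rangle)_{i\le n}$. Define $\mathbf Y$ and $\mathbf E$ likewise from the $Y_i$ and the $\varepsilon_i$, so that $\mathbf Y=\mathbf XS'+\mathbf E$. Let $(\hat\lambda_j,\hat v_j)$ be the ordered eigenpairs of $\hat\Gamma_n=\mathbf X'\mathbf X/n$. The matrix $\mathbf X\mathbf X'/n$ then has eigenvalues $\hat\lambda_1,\dots,\hat\lambda_n$.

For $1\le k<n$, put $m=n-k$, and let $M$ be the orthogonal projection of $\mathbb R^n$ onto the span of the last $m$ eigenvectors of this matrix. Ties are broken by any measurable rule depending only on $\mathbf X$. When $\hat\lambda_k>0$, the estimator of $S$ used in [1, 2] is
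$$\hat S_k=\frac1n\mathbf Y'\mathbf X\sum_{j\le k}\hat\lambda_j^{-1}\,\hat v_j\otimes\hat v_j .$$
Its residuals are $Y_i-\hat S_kX_i=\sum_lM_{il}Y_l$. The right-hand side defines the residuals when $\hat\lambda_k=0$ too.

## 3. Estimation of $\Gamma_\varepsilon$ and its trace

### 3.1. The plug-in estimator

In this notation, the plug-in estimator of [1] and the size of its bias are
$$\hat\Gamma_{\varepsilon,k}=\frac1m\mathbf Y'M\mathbf Y,\qquad b_{n,k}=\|\mathbb E\hat\Gamma_{\varepsilon,k}-\Gamma_\varepsilon\|_{\mathcal N}.$$

**Theorem 3.1.** *In model (1), the following statements hold.*

*(i) For all $1\le k<n$, $\ b_{n,k}\le2\|S\|_\infty^2\,r(\min\{k,n/2\})$. If $S$ is Hilbert–Schmidt and $k\le n/2$, then also $b_{n,k}\le4\|S\|_2^2\,r(k/2)/k$.*

*(ii) If $k_n\to\infty$ and $n-k_n\to\infty$, then $\mathbb E\|\hat\Gamma_{\varepsilon,k_n}-\Gamma_\varepsilon\|_{\mathcal N}\to0$.*

*(iii) Under (K),*
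$$b_{n,k}\le\mathbb E\|\hat\Gamma_{\varepsilon,k}-\Gamma_\varepsilon\|_{\mathcal N}\le8\sqrt\kappa\,\Psi(n-k)+4b_{n,k}.$$

Part (i) gives Theorem 3.2 of [1] without its assumptions (A.1)–(A.4) and without $k_n/n\to0$. Part (ii) moves the expectation outside the norm, still under second moments only.

For a merely bounded $S$, the bias may be large whatever the choice of $k$.

**Proposition 3.1.** *Let $X$ be Gaussian, and let $S=L\Pi_{4n}$ or $S=L\,\mathrm{Id}$. Then $b_{n,k}\ge L^2n\lambda_{4n}$ for all $1\le k<n$. If in addition $\varepsilon=0$, then $\mathbb E\|\hat\Gamma_{\varepsilon,\hat k}-\Gamma_\varepsilon\|_{\mathcal N}\ge L^2n\lambda_{4n}$ for every data-driven $\hat k\in\{1,\dots,n-1\}$.*

### 3.2. A minimax estimator of $\Gamma_\varepsilon$

The signal left in the residuals is small in each direction, but it may occupy many directions. We therefore shrink the spectrum. Given a bound $L\ge\|S\|_\infty$, define
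$$\tilde\Gamma_{\varepsilon,k}=\Big(\hat\Gamma_{\varepsilon,k}^{1/2}-\sqrt{\hat\tau}\,\mathrm{Id}\Big)_+^2,\qquad \hat\tau=L^2\,\frac nm\,\hat\lambda_{k+1}.$$
Each eigenvalue $u$ of $\hat\Gamma_{\varepsilon,k}$ is thus replaced by $\max\{\sqrt u-\sqrt{\hat\tau},0\}^2$. Soft thresholding of a spectrum is a familiar device in low-rank estimation; see for instance [7, 8]. No rank condition is imposed here.

**Theorem 3.2.** *If $\|S\|_\infty\le L$ and $1\le k\le n/2$, then*
$$\|\mathbb E\tilde\Gamma_{\varepsilon,k}-\Gamma_\varepsilon\|_{\mathcal N}\le12\,\Omega\big(\tfrac{k+1}2\big).$$
*If (K) also holds, then*
$$\mathbb E\|\tilde\Gamma_{\varepsilon,k}-\Gamma_\varepsilon\|_{\mathcal N}\le8\sqrt\kappa\,\Psi(n)+12\,\Omega\big(\tfrac{k+1}2\big),$$
$$\mathbb E|\operatorname{tr}\tilde\Gamma_{\varepsilon,k}-\sigma_\varepsilon^2|\le\sigma_\varepsilon^2\sqrt{2\kappa/n}+12\,\Omega\big(\tfrac{k+1}2\big).$$

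To state optimality, fix $L>0$, $\kappa\ge3$ and any two non-negative, non-increasing, summable sequences $(\lambda_j)$ and $(\mu_j)$. Let $\mathcal P$ be the class of models (1) satisfying (K) with this $\kappa$ and
$$\|S\|_\infty\le L,\qquad s_j(\Gamma)\le\lambda_j,\qquad s_j(\Gamma_\varepsilon)\le\mu_j\quad(j\ge1).$$
In statements about $\mathcal P$, the functions $r$, $\Psi$ and $\Omega$ are computed from these two sequences. The minimax risk is
$$R_n=\inf_T\sup_{\mathcal P}\mathbb E\|T-\Gamma_\varepsilon\|_{\mathcal N},$$
where $T$ ranges over all estimators. The next theorem is the central result of the paper.

**Theorem 3.3.** *For all $n\ge2$,*
$$c\,\{\Psi(n)+\Omega(4n)\}\ \le\ R_n\ \le\ 8\sqrt\kappa\,\Psi(n)+12\,\Omega(n/4).$$
*The upper bound is achieved by $\tilde\Gamma_{\varepsilon,\lfloor n/2\rfloor}$. The lower bound remains true when $X$ has a known Gaussian law with eigenvalues $\lambda_j$, the noise is Gaussian, and $S$ has finite rank. The lower bound $c\Psi(n)$ remains true when it is known that $S=0$.*

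Since $\Psi(n)\ge\mu_1/\sqrt n$, Theorems 3.1 and 3.3 also settle the case considered in [1].

**Corollary 3.1.** *Let $\mu_1>0$, and restrict $\mathcal P$ by $\|S\|_2\le L$ or by $\|S\|_{\mathcal N}\le L$. As $n\to\infty$, the minimax risk is of exact order $\Psi(n)$. The plug-in estimator attains this order for any sequence with $\sqrt n\le k_n\le n/2$.*

### 3.3. Limit distribution

When $k_n=o(n)$, both estimators can match, to first order, the empirical covariance of the unobserved errors.

**Theorem 3.4.** *Assume (K), $\sum_j\sqrt j\,\mu_j<\infty$ and $k_n/n\to0$. Consider either of the following cases:*

*(a) $T_n=\hat\Gamma_{\varepsilon,k_n}$, $S$ is Hilbert–Schmidt, and $k_n\ge\sqrt n$;*

*(b) $T_n=\tilde\Gamma_{\varepsilon,k_n}$, $\|S\|_\infty\le L$, and $\sqrt n\,\Omega(k_n/2)\to0$.*

*Then*
$$\sqrt n\ \mathbb E\Big\|T_n-\frac1n\sum_{i=1}^n\varepsilon_i\otimes\varepsilon_i\Big\|_{\mathcal N}\to0 .$$
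*Moreover, $\sqrt n(T_n-\Gamma_\varepsilon)$ converges in distribution, in the space of nuclear operators, to a centered Gaussian element with the covariance of $\varepsilon\otimes\varepsilon$. In particular, $\sqrt n(\operatorname{tr}T_n-\sigma_\varepsilon^2)$ converges in distribution to $N(0,\operatorname{Var}\|\varepsilon\|^2)$.*

### 3.4. Comments on the two estimators

The estimator $\tilde\Gamma_{\varepsilon,\lfloor n/2\rfloor}$ uses neither the eigenvalue sequences nor $\kappa$, and needs no cross validation. It does use $L$. If no bound is available, the choice $L=\log n$ is valid for large $n$, and multiplies $\Omega$ by at most $\log n$ relative to $L=1$.

If $\sum_j\sqrt{\mu_j}<\infty$, then $\Psi(n)=O(n^{-1/2})$ and $\Omega(n/4)=o(n^{-1/2})$. Under (K), the shrinkage estimator is then $\sqrt n$-consistent for every square integrable covariate and every $S$ with $\|S\|_\infty\le L$. By Proposition 3.1, the plug-in estimator does not have this property.

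For observed curves, the limit theorem of [5] applies when $\sum_j(\mathbb E\langle\varepsilon,e_j\rangle^4)^{1/4}<\infty$. Under (K) this means $\sum_j\sqrt{\mu_j}<\infty$, which is stronger than $\sum_j\sqrt j\,\mu_j<\infty$. The latter condition is necessary for $R_n=O(n^{-1/2})$, because $\sqrt n\,\Psi(n)$ increases to $\sum_j\sqrt j\,\mu_j$.

The lower bounds concern the operator $\Gamma_\varepsilon$. We do not claim that the bound for the trace alone is always optimal.

## 4. Examples

### 4.1. Polynomial decay

Let $\lambda_j=j^{-\alpha}$ and $\mu_j=j^{-\beta}$, where $\alpha,\beta>1$, and keep $L$ and $\kappa$ fixed. The order of $\Psi(n)$ is $n^{-1/2}$ for $\beta>3/2$, $n^{-1/2}\log n$ for $\beta=3/2$, and $n^{1-\beta}$ for $\beta<3/2$.

Since $r(x)/x\asymp x^{-\alpha}$, splitting the sum at $j=x^{\alpha/\beta}$ gives $\Omega(x)\asymp x^{-\alpha(1-1/\beta)}$ for $\beta<2$. For $\beta\ge2$ it gives $\Omega(x)=O(x^{-\alpha/2}\log x)=o(x^{-1/2})$. Theorem 3.3 therefore yields the exact rate.

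**Corollary 4.1.** *If $\beta=3/2$ and $\alpha\ge3/2$, then $R_n\asymp n^{-1/2}\log n$. In all other cases,*
$$R_n\asymp n^{-\min\{1/2,\ \beta-1,\ \alpha(1-1/\beta)\}}.$$
*The rate $n^{-1/2}$ is attainable if and only if $\beta>3/2$ and $\alpha(1-1/\beta)\ge1/2$.*

By Theorem 3.1 and Proposition 3.1, the best-tuned plug-in estimator has maximal risk of order $\Psi(n)+n^{1-\alpha}$. It is thus rate optimal exactly when $\alpha\ge\min\{3/2,\beta\}$. For $\alpha=1.1$ and $\beta=2$, its rate is $n^{-0.1}$, against $n^{-1/2}$ after shrinkage.

### 4.2. Brownian noise

In the simulations of [1], $S$ has finite rank and $\varepsilon$ is $0.1$ times a Brownian motion. These models fall under Theorem 3.4(a), with $\operatorname{Var}\|\varepsilon\|^2=2\sum_j\mu_j^2=10^{-4}/3$. The corresponding standard deviations for the trace are $3.3\times10^{-4}$ at $n=300$ and $1.5\times10^{-4}$ at $n=1500$. From 100 replications, [1] reports $3.2\times10^{-4}$ to $3.6\times10^{-4}$ in the first case and $1.7\times10^{-4}$ in the second.

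## 5. Proofs

Put
$$Z=\frac{M\mathbf E}{\sqrt m},\qquad F=\frac{M\mathbf XS'}{\sqrt m},\qquad W=Z'Z,$$
so that $\hat\Gamma_{\varepsilon,k}=(Z+F)'(Z+F)$. Let $t_j=\sum_{l\ge j}\mu_l$, and let $Q_j$ project onto the closed span of $(e_l)_{l\ge j}$. Note that $Q_1\varepsilon=\varepsilon$ almost surely, and that $t_{p+1}\le\Psi(p)$ for every integer $p\ge1$.

### 5.1. Proof of Theorem 3.1

Three lemmas are needed. The first is a standard consequence of Ky Fan's maximum principle.

**Lemma 5.1.** *For every integer $l\ge1$, $\mathbb E\sum_{j>l}\hat\lambda_j\le r(l)$. With $x=(k+1)/2$, we have $\mathbb E\hat\lambda_{k+1}\le r(x)/x$.*

*Proof.* The maximum principle gives $\sum_{j>l}\hat\lambda_j\le\operatorname{tr}((\mathrm{Id}-\Pi_l)\hat\Gamma_n)$, and the right side has mean $r(l)$. For $l=\lfloor x\rfloor$, the left side contains $k+1-l\ge x$ terms that are at least $\hat\lambda_{k+1}$. ∎

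**Lemma 5.2.** *Let $P$ be an orthogonal projection of $\mathbb R^n$ of fixed rank $p\ge1$, depending only on $\mathbf X$, and let $W_P=\mathbf E'P\mathbf E/p$. Then $\mathbb EW_P=\Gamma_\varepsilon$. Under (K),*
$$\mathbb E\|W_P-\Gamma_\varepsilon\|_{\mathcal N}\le5\sqrt\kappa\,\Psi(p),\qquad \mathbb E|\operatorname{tr}W_P-\sigma_\varepsilon^2|\le\sigma_\varepsilon^2\sqrt{\kappa/p}.$$

*Proof.* Condition on $\mathbf X$. Unbiasedness follows from $\operatorname{tr}P=p$. With $D=W_P-\Gamma_\varepsilon$ and $\xi_{ij}=\langle\varepsilon_i,e_j\rangle$,
$$p\langle De_j,e_l\rangle=\sum_iP_{ii}(\xi_{ij}\xi_{il}-\mathbb E\xi_{ij}\xi_{il})+\sum_{i<h}P_{ih}(\xi_{ij}\xi_{hl}+\xi_{hj}\xi_{il}).$$
All the summands are centered and uncorrelated. Their variances are at most $\kappa P_{ii}^2\mu_j\mu_l$ in the first sum and $4P_{ih}^2\mu_j\mu_l$ in the second. Since $\sum_{i,h}P_{ih}^2=p$,
$$\mathbb E\langle De_j,e_l\rangle^2\le\kappa\mu_j\mu_l/p. \tag{3}$$
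Summing the square roots over $j=l$ proves the bound for the trace.

Next, telescoping $Q_jDQ_j-Q_{j+1}DQ_{j+1}$ gives
$$D=\sum_{j\le p}\big[(Q_jDe_j)\otimes e_j+e_j\otimes(Q_{j+1}De_j)\big]+Q_{p+1}DQ_{p+1}. \tag{4}$$
By (3), the $j$th bracket has expected nuclear norm at most $2\sqrt{\kappa\mu_jt_j/p}$. The last term is a difference of two positive operators, each with expected trace $t_{p+1}\le\Psi(p)$. Finally, using $\sum_{j\le a}j^{-1/2}\le2\sqrt a$,
$$2\sum_{j\le p}\sqrt{\mu_jt_j}\le\sum_{j\le p}\Big(\sqrt j\,\mu_j+\frac{t_j}{\sqrt j}\Big)\le3\sum_l\mu_l\sqrt{\min\{l,p\}}=3\sqrt p\,\Psi(p). \tag{5}$$
Hence $\mathbb E\|D\|_{\mathcal N}\le(3\sqrt\kappa+2)\Psi(p)$. ∎

**Lemma 5.3.** *Without assuming (K), we have $b_{n,k}=\mathbb E\|F\|_2^2$ and*
$$\mathbb E\|\hat\Gamma_{\varepsilon,k}-W\|_{\mathcal N}\le b_{n,k}+6\sqrt{b_{n,k}\Psi(m)}.$$

*Proof.* Since $\mathbb E[Z\mid\mathbf X]=0$, the bias equals $\mathbb EF'F$, as in Theorem 3.1 of [1]. This operator is positive, so its nuclear norm is its trace, $\mathbb E\|F\|_2^2$.

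As $F'M=F'$, we have $\mathbb E\|F'Ze_j\|^2=\mu_jb_{n,k}/m$. Also $\mathbb E\|ZQ_{m+1}\|_2^2=t_{m+1}$. The identity $F'Z=\sum_{j\le m}(F'Ze_j)\otimes e_j+F'ZQ_{m+1}$ thus gives
$$\mathbb E\|F'Z\|_{\mathcal N}\le\sqrt{b_{n,k}}\Big(\sum_{j\le m}\sqrt{\mu_j/m}+\sqrt{t_{m+1}}\Big).$$
By the Cauchy–Schwarz inequality,
$$\Big(\sum_{j\le m}\sqrt{\mu_j/m}\Big)^2\le\sum_{j\le m}\mu_j\sqrt{j/m}\ \sum_{j\le m}(jm)^{-1/2}\le2\Psi(m).$$
Therefore $\mathbb E\|F'Z\|_{\mathcal N}\le3\sqrt{b_{n,k}\Psi(m)}$. We conclude with $\hat\Gamma_{\varepsilon,k}-W=F'F+F'Z+Z'F$. ∎

We now prove the theorem. By the definition of $M$,
$$\|F\|_2^2\le\|S\|_\infty^2\,\frac n{n-k}\sum_{j=k+1}^n\hat\lambda_j,\qquad \|F\|_2^2\le\|S\|_2^2\,\frac n{n-k}\,\hat\lambda_{k+1}.$$
The average of $\hat\lambda_{k+1},\dots,\hat\lambda_n$ is non-increasing in $k$. In the first bound we may therefore replace $k$ by $\min\{k,\lfloor n/2\rfloor\}$. Lemma 5.1 then gives (i).

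The lower bound in (iii) is Jensen's inequality. The upper bound follows from Lemmas 5.2 and 5.3 and from $6\sqrt{b\Psi}\le3b+3\Psi$.

For (ii), by (i) and Lemma 5.3 it suffices to show that $\mathbb E\|W-\Gamma_\varepsilon\|_{\mathcal N}\to0$. Given $\eta>0$, choose a centered function $\varepsilon^*$ of $\varepsilon$, taking finitely many values, with $\mathbb E\|\varepsilon-\varepsilon^*\|^2\le\eta^2$. Build $Z^*$ and $W^*$ from the $\varepsilon_i^*$. Then $\mathbb E\|Z-Z^*\|_2^2\le\eta^2$, so
$$\|\Gamma_\varepsilon-\Gamma_{\varepsilon^*}\|_{\mathcal N}\le\mathbb E\|W-W^*\|_{\mathcal N}\le\eta(2\sigma_\varepsilon+\eta).$$
The variable $\varepsilon^*$ satisfies (K) for some constant. By Lemma 5.2, $\mathbb E\|W^*-\Gamma_{\varepsilon^*}\|_{\mathcal N}\to0$ as $m\to\infty$. Letting $\eta\to0$ finishes the proof. ∎

### 5.2. Proof of Theorem 3.2

The argument rests on a deterministic inequality, in which the rank of $F$ plays no role.

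**Lemma 5.4.** *Let $Z,F:H\to\mathbb R^n$ be bounded operators with $\|F\|_\infty\le a$. Let $\tilde A$ be obtained from $A=Z+F$ by replacing each singular value $s$ by $(s-a)_+$. Then*
$$\|\tilde A'\tilde A-Z'Z\|_{\mathcal N}\le8\sum_j\min\{s_j(Z)^2,\ a\,s_j(Z)\}.$$

*Proof.* By (2), $s_j(A)\le s_j(Z)+a$, so $s_j(\tilde A)\le s_j(Z)$. Put $D=\tilde A-Z$. Then $\|D\|_\infty\le\|\tilde A-A\|_\infty+\|F\|_\infty\le2a$. Using (2) again,
$$s_{2j}(D)\le s_{2j-1}(D)\le2\min\{s_j(Z),a\}.$$
The operator $\tilde A'\tilde A-Z'Z=\tilde A'D+D'Z$ has nuclear norm at most $2\sum_is_i(Z)s_i(D)$. Group the indices $i=2j-1$ and $i=2j$, and use $s_i(Z)\le s_j(Z)$ for both. ∎

In our setting $\|F\|_\infty^2\le\hat\tau$, and the choice $a=\sqrt{\hat\tau}$ gives $\tilde A'\tilde A=\tilde\Gamma_{\varepsilon,k}$. The function $\phi(u,\tau)=\min\{u,\sqrt{u\tau}\}$ is jointly concave on $[0,\infty)^2$ and vanishes at $u=0$. If $(\omega_i,z_i)$ are the eigenpairs of $W$ with $\omega_i>0$, it follows that
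$$\sum_i\langle z_i,e_j\rangle^2\,\phi(\omega_i,\hat\tau)\le\phi(\langle We_j,e_j\rangle,\hat\tau).$$
Sum over $j$, noting that $\sum_j\langle z_i,e_j\rangle^2=1$. Lemma 5.4 and Jensen's inequality then give
$$\mathbb E\|\tilde\Gamma_{\varepsilon,k}-W\|_{\mathcal N}\le8\sum_j\phi(\mu_j,\mathbb E\hat\tau)\le8\sqrt2\ \Omega\big(\tfrac{k+1}2\big). \tag{6}$$
The last step uses $n/m\le2$ and Lemma 5.1. The three claims follow from (6) and Lemma 5.2 with $P=M$, since $m\ge n/2$. ∎

### 5.3. Proof of Theorem 3.3

The upper bound follows from Theorem 3.2 and the monotonicity of $\Psi$ and $\Omega$. For the lower bound we combine Assouad's hypercube method [9, Chapter 2] with the duality between the nuclear and operator norms.

Let $(g_j)$ and $(f_l)$ be finite families in $H$ which together form an orthonormal system. Take weights $p_{jl}\ge0$ with $\sum_lp_{jl}^2=1$ for each $j$, and independent uniform signs $\theta_{jl}$. Set
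$$u_j=\sum_lp_{jl}\theta_{jl}f_l,\qquad U_\theta=\sum_ju_j\otimes g_j .$$

**Lemma 5.5.** *Consider a prior on models (1), indexed by $(\theta,\zeta)$ with $\zeta$ independent of $\theta$. Suppose that:*

*(a) $\langle\Gamma_\varepsilon g_j,f_l\rangle=w_jp_{jl}\theta_{jl}$ for some fixed numbers $w_j\ge0$;*

*(b) with prior probability at least $15/16$, the model lies in a class $\mathcal P_0$ and $\|U_\theta\|_\infty\le10$;*

*(c) changing one sign of $\theta$ changes the law of the sample given $\theta$ by at most $1/2$ in Kullback–Leibler divergence.*

*Then every estimator $T$ satisfies $\sup_{\mathcal P_0}\mathbb E\|T-\Gamma_\varepsilon\|_{\mathcal N}\ge\frac1{80}\sum_jw_j$.*

*Proof.* Draw $(\theta,\zeta)$ from the prior, and then the sample $\mathcal D$. Draw $(\bar\theta,\bar\zeta)$ from the posterior, independently of $(\theta,\zeta)$ given $\mathcal D$, and call its noise covariance $\bar\Gamma_\varepsilon$. The two draws have the same joint law with $\mathcal D$. We have
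$$\mathbb E\,\theta_{jl}\bar\theta_{jl}=\mathbb E\big(\mathbb E[\theta_{jl}\mid\mathcal D]\big)^2\le\mathbb E\big|\mathbb E[\theta_{jl}\mid\mathcal D]\big|\le\tfrac12 .$$
Indeed, the last expectation is the total variation distance between the laws of $\mathcal D$ given $\theta_{jl}=1$ and given $\theta_{jl}=-1$. It is at most $1/2$ by convexity, (c) and Pinsker's inequality.

Put $w=\sum_jw_j$. By (a), the variable
$$V=\operatorname{tr}\big(U_\theta'(\Gamma_\varepsilon-\bar\Gamma_\varepsilon)\big)=\sum_{j,l}w_jp_{jl}^2(1-\theta_{jl}\bar\theta_{jl})$$
satisfies $0\le V\le2w$ and $\mathbb EV\ge w/2$. Let $\mathcal G$ be the event that both draws have the properties in (b). Its complement has probability at most $1/8$, so $\mathbb E[V1_{\mathcal G}]\ge w/4$.

On $\mathcal G$, duality gives $V\le10(\|T-\Gamma_\varepsilon\|_{\mathcal N}+\|T-\bar\Gamma_\varepsilon\|_{\mathcal N})$. Hence $\mathbb E[V1_{\mathcal G}]$ is at most 20 times the maximal risk of $T$ over $\mathcal P_0$. ∎

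To check (b) we use the usual net bound. If $\Theta$ is an $N\times d$ matrix of independent uniform signs or independent standard Gaussians, with $d\le N$, then
$$\mathbb P(\|\Theta\|_\infty>10\sqrt N)\le9^{2N}e^{-25N/2}\le e^{-8N}. \tag{7}$$
To see this, take $1/4$-nets of the two unit spheres, each with at most $9^N$ points. The norm is at most twice the maximum of $\langle\Theta x,y\rangle$ over the nets, and each such variable exceeds $t$ with probability at most $e^{-t^2/2}$.

In the next two lemmas, $X$ is Gaussian with the fixed covariance $\sum_j\lambda_jv_j\otimes v_j$. The variables $\xi_j$ and $\eta_j$ are independent standard Gaussians, drawn afresh for each observation. We write $\boldsymbol\xi_j\in\mathbb R^n$ for the $n$ copies of $\xi_j$. Adding these vectors to the sample can only increase the divergences in (c).

**Lemma 5.6.** *$R_n\ge c\Psi(n)$, and this holds already for Gaussian models with $S=0$.*

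*Proof.* Take disjoint index sets $J_0,\dots,J_{\bar q}$ of sizes $d_q=2^q$. Let $p_{jl}=d_q^{-1/2}$ if $j$ and $l$ lie in the same $J_q$, and $p_{jl}=0$ otherwise. Define
$$\nu_q=\frac{\mu_{4d_q}}4,\qquad \delta_q=\frac1{10}\min\Big\{1,\sqrt{\frac{d_q}n}\Big\},\qquad \varepsilon=\sum_q\sqrt{\nu_q}\sum_{j\in J_q}\big[\xi_j(g_j+\delta_qu_j)+\eta_jf_j\big].$$
Condition (a) holds with $w_j=\nu_q\delta_q$ for $j\in J_q$.

The operator $U_\theta$ is block diagonal. By (7), $\|U_\theta\|_\infty\le10$ except with probability at most $\sum_qe^{-8d_q}<1/16$. When this bound holds, the $q$th block of $\Gamma_\varepsilon$ has norm at most $\nu_q(1+10\delta_q)^2\le\mu_{4d_q}$. The blocks $0,\dots,q$ have total dimension less than $4d_q$. Hence $s_i(\Gamma_\varepsilon)\le\mu_i$ for all $i$, and (b) holds.

Given the $\boldsymbol\xi_j$, the vectors $\mathbf Yf_l$ are independent Gaussians, with covariance $\nu_qI_n$ for $l\in J_q$. Changing $\theta_{jl}$ only shifts the mean of $\mathbf Yf_l$, by $\pm2\sqrt{\nu_q}\,\delta_qp_{jl}\boldsymbol\xi_j$. The divergence is thus at most $2n\delta_q^2/d_q\le1/50$, which gives (c).

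Apply Lemma 5.5 and let $\bar q\to\infty$. Grouping the indices $4d_q\le j<8d_q$, we obtain
$$R_n\ge c\sum_{q\ge0}d_q\,\mu_{4d_q}\min\{1,\sqrt{d_q/n}\}\ge c\sum_{j\ge4}\mu_j\min\{1,\sqrt{j/n}\}.$$

The first three terms of $\Psi(n)$ add up to at most $3\sqrt3\,\mu_1/\sqrt n$. To cover them, compare the Gaussian noises with covariances $(1-h)\mu_1\,g_1\otimes g_1$ and $\mu_1\,g_1\otimes g_1$, where $h=1/(2\sqrt n)$. The divergence between the samples is at most $\frac n2(-h-\log(1-h))\le1/8$. Le Cam's two-point bound [9, Chapter 2] gives $R_n\ge c\mu_1/\sqrt n$. ∎

In the second construction, a random $S$ makes $SX$ act as a background noise that hides small rotations of the eigenfunctions of $\Gamma_\varepsilon$. This resembles the lower bounds for spiked covariance models [10], where the background noise is part of the model.

**Lemma 5.7.** *Already for Gaussian models with $S$ of finite rank,*
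$$R_n\ge c\sum_{j\le n}\min\Big\{\mu_j,\ L\sqrt{\frac{\mu_j\,r(4n)}{4n}}\Big\}.$$

*Proof.* We may assume $r(4n)>0$. Split the positive integers into consecutive blocks $I_0,I_1,\dots$ of sizes $N_q=4n2^q$, and let $\ell_q=\min_{s\in I_q}\lambda_s$. The block $I_{q+1}$ carries $2N_q$ eigenvalues, each at most $\ell_q$. Hence $r(4n)\le2\sum_qN_q\ell_q$. We can therefore choose a finite $\bar q$ with $\ell_{\bar q}>0$ and
$$\rho:=\sum_{q\le\bar q}N_q\ell_q\ge r(4n)/4 .$$

Let $j$ range over $1,\dots,n$ and $l$ over $I_0\cup\dots\cup I_{\bar q}$. Set
$$p_{jl}^2=\frac{\ell_q}\rho\quad(l\in I_q),\qquad \gamma_j^2=\frac1{800}\min\Big\{\mu_j,\frac{L^2\rho}n\Big\}.$$
Let the $\zeta_{ls}$ be independent standard Gaussians, drawn once as part of the prior. Define
$$S=\sum_{q\le\bar q}\frac L{10\sqrt{N_q}}\sum_{l,s\in I_q}\zeta_{ls}\,f_l\otimes v_s,\qquad \varepsilon=\sum_{j\le n}\xi_j\big(\sqrt{\mu_j/2}\,g_j+\gamma_ju_j\big).$$

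*Condition (a).* It holds with
$$w_j=\gamma_j\sqrt{\mu_j/2}=\tfrac1{40}\min\{\mu_j,\ L\sqrt{\mu_j\rho/n}\}.$$

*Condition (b).* Apply (7) to the matrices $(\zeta_{ls})_{l,s\in I_q}$ and $(\theta_{jl})_{l\in I_q,\,j\le n}$. Except with probability at most $2\sum_qe^{-8N_q}<1/16$, both have norm at most $10\sqrt{N_q}$ for every $q$. Then $\|S\|_\infty\le L$, since the blocks of $S$ have orthogonal domains and orthogonal ranges. Also
$$\|U_\theta\|_\infty^2\le\sum_{q\le\bar q}\frac{\ell_q}\rho\,100N_q=100 .$$
The nonzero eigenvalues of $\Gamma_\varepsilon$ are those of the Gram matrix of the vectors $\sqrt{\mu_j/2}\,g_j+\gamma_ju_j$. In the positive semidefinite order, this matrix is at most $\operatorname{diag}(\mu_j/2+100\gamma_j^2)\preceq\operatorname{diag}(\mu_j)$. So the model lies in $\mathcal P$.

*Condition (c).* Fix $\theta$, condition on $\mathbf X$ and the $\boldsymbol\xi_j$, and integrate out $\zeta$. The vectors $\mathbf Yg_j$ are then fixed and free of $\theta$. The vectors $\mathbf Yf_l$ are independent and Gaussian. For $l\in I_q$, the mean is $\sum_j\gamma_jp_{jl}\theta_{jl}\boldsymbol\xi_j$ and the covariance is
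$$\Sigma_q=\frac{L^2}{100N_q}\sum_{s\in I_q}(\mathbf Xv_s)(\mathbf Xv_s)'\ \succeq\ \frac{L^2\ell_q}{100N_q}\,G_qG_q' .$$
Here $G_q$ is the $n\times N_q$ standard Gaussian matrix with columns $\mathbf Xv_s/\sqrt{\lambda_s}$. The mean of an inverse Wishart matrix gives
$$\mathbb E\operatorname{tr}(G_qG_q')^{-1}=\frac n{N_q-n-1}\le\frac{2n}{N_q}.$$
The law of $\mathbf X$ and the $\boldsymbol\xi_j$ does not depend on $\theta$. The divergence caused by changing $\theta_{jl}$ is therefore at most
$$2\gamma_j^2p_{jl}^2\,\mathbb E\big[\boldsymbol\xi_j'\Sigma_q^{-1}\boldsymbol\xi_j\big]\le2\gamma_j^2\,\frac{\ell_q}\rho\cdot\frac{200\,n}{L^2\ell_q}=\frac{400\,n\gamma_j^2}{L^2\rho}\le\frac12 .$$

Lemma 5.5 and $\rho\ge r(4n)/4$ complete the proof. ∎

The terms of $\Omega(4n)$ with $j>n$ add up to at most $t_{n+1}\le\Psi(n)$. Lemmas 5.6 and 5.7 together thus give $R_n\ge c\{\Psi(n)+\Omega(4n)\}$, within the subclass named in the theorem. ∎

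### 5.4. Proof of Theorem 3.4

Write $k=k_n$ and $B=\sum_j\sqrt j\,\mu_j$, so that $\Psi(x)\le B/\sqrt x$. In case (a), Theorem 3.1(i) gives $b_{n,k}=o(n^{-1/2})$, and Lemma 5.3 gives $\mathbb E\|T_n-W\|_{\mathcal N}=o(n^{-1/2})$. In case (b), the same estimate follows from (6).

In the notation of Lemma 5.2, $W=W_M$ and $W_{I_n}=n^{-1}\sum_i\varepsilon_i\otimes\varepsilon_i$. Since $W_M-W_{I_n}=\frac kn(W_M-W_{I_n-M})$,
$$\mathbb E\|W-W_{I_n}\|_{\mathcal N}\le5\sqrt\kappa\,B\,\frac kn\big(m^{-1/2}+k^{-1/2}\big)=o(n^{-1/2}).$$
This proves the first assertion.

Now let $D=W_{I_n}-\Gamma_\varepsilon$, and let $D_d$ be its compression to the span of $e_1,\dots,e_d$. Apply the telescoping decomposition (4), continued over all $j$, to $D-D_d$. By (3),
$$\sup_n\sqrt n\,\mathbb E\|D-D_d\|_{\mathcal N}\le2\sqrt\kappa\sum_j\sqrt{\mu_j\,t_{\max\{j,d+1\}}}.$$
By (5), $\sum_j\sqrt{\mu_jt_j}\le3B/2$. The right side therefore tends to zero as $d\to\infty$, by dominated convergence.

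For fixed $d$, the finite-dimensional central limit theorem applies to $\sqrt nD_d$. The uniform approximation above then shows that $\sqrt nD$ is tight in the separable Banach space of nuclear operators. Every limit point has the stated Gaussian finite-dimensional marginals, which identifies the limit. The last assertion follows from the continuity of the trace on this space. ∎

### 5.5. Proof of Proposition 3.1

We may assume $\lambda_{4n}>0$. Let $G$ be the $n\times4n$ standard Gaussian matrix with columns $\mathbf Xv_s/\sqrt{\lambda_s}$, $s\le4n$. For both choices of $S$ we have $\mathbf XS'S\mathbf X'\succeq L^2\lambda_{4n}GG'$. Hence, simultaneously for all $k$,
$$\|F\|_2^2=\frac1m\operatorname{tr}(M\mathbf XS'S\mathbf X'M)\ge L^2\lambda_{4n}\,s_n(G)^2 .$$
Gordon's bound [11, Theorem 5.32] states that $\mathbb Es_n(G)\ge\sqrt{4n}-\sqrt n=\sqrt n$. The first claim now follows from Lemma 5.3. If $\varepsilon=0$, then $\|\hat\Gamma_{\varepsilon,k}-\Gamma_\varepsilon\|_{\mathcal N}=\|F\|_2^2$ for every $k$, which gives the second. ∎
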